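# An Alon–Boppana Bound for Gaussian Knowledge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maslov and Zhang completed the Gram matrix of $N$ Gaussian vectors in $\mathbb R^M$ from a random fraction $p$ of its entries by a spectral iteration. They observed a convergence rate proportional to $(p-p_2)^2$ above the reconstruction threshold $p_2$. We bound what any other network can achieve. For every network chosen independently of the vectors, with $p_2\le p\le1-\varepsilon$, the local rate $\gamma$ satisfies
$$\sqrt\gamma\le\sqrt{p(1-p_2)}-\sqrt{p_2(1-p)}+O_\varepsilon\Big(\sqrt{\log(2+pN)/N}\Big)$$
with probability tending to one as $M\to\infty$. The bound extends to arbitrary linear measurements, among which its leading term is sharp. If also $M\gg\log N$, $p=O(p_2)$ and all degrees are $O(pN)$, a positive fraction of the modes are nearly this slow or slower. For $N$ large compared with $M^5$, we construct networks that attain the quadratic law up to a constant factor, and that beat it in a window of width of order $1/N$.

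---

A service that predicts opinions usually has some say in which opinions it collects. It can ask everybody about the same few items, divide its customers into panels, or follow a carefully designed expander graph. One would hope that a good plan is worth more than a random one, especially when the questions are barely numerous enough to determine all the answers. This is the regime in which reconstruction becomes slow and sensitive to errors.

Maslov and Zhang [1] studied a matchmaker who knows some of the overlaps between hidden vectors of tastes. By counting degrees of freedom they located the density $p_2$ needed to recover the remaining overlaps, and they proposed an iteration for recovering them. On random networks they found numerically that its rate vanishes as $(p-p_2)^2$.

We ask whether this slowing down is a defect of random networks that a better design could remove. For Gaussian tastes of high dimension, and designs fixed independently of those tastes, the answer is no, except very close to the threshold. The statement resembles the Alon–Boppana bound on the spectral gap of regular graphs, and we also prove an analogue of Serre's strengthening of that bound [2].

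Let $R$ be an $N\times M$ matrix of independent standard Gaussians, with $M<N$, and let $\Omega=RR^T$. Symmetric $N\times N$ matrices form a space of dimension $D=N(N+1)/2$, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Operator norms are written $\|\cdot\|$.

A network is a set of $K$ pairs of customers, with loops allowed. Let $W$ be the space of symmetric matrices supported on these pairs, and let $P$ be the orthogonal projection onto $W$. The matchmaker knows $P\Omega$. More generally, $W$ may be *any* $K$-dimensional space of symmetric matrices. Throughout, $W$ is fixed before $R$ is drawn.

The tangent space to the rank-$M$ matrices at $\Omega$ is $T=\{RX^T+XR^T\}$, of dimension $d=NM-M(M-1)/2$. Put
$$p=K/D=\sin^2\alpha,\qquad q=d/D=\sin^2\varphi,\qquad \tau=\sqrt{\log(2+pN)/N},$$
with $\alpha,\varphi\in[0,\pi/2]$. Thus $q$ is the threshold $p_2$, normalized to include the diagonal, and $M/N\le q\le2M/N$.

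The iteration of [1] alternately keeps the $M$ largest eigenvalues of its current guess and restores the known component $P\Omega$. The truncation is smooth near $\Omega$, and its derivative there is the orthogonal projection $\Pi$ onto $T$. To first order, the error is therefore multiplied at each step by $(1-P)\Pi(1-P)$.

Write the eigenvalues of $\Pi P\Pi$ on $T$ as $\sin^2\theta_1\le\dots\le\sin^2\theta_d$, with $\theta_j\in[0,\pi/2]$. The modes of the error shrink by the factors $\cos^2\theta_j$, and the *local rate* is
$$\gamma=\sin^2\theta_1=\min\{|PZ|^2:\ Z\in T,\ |Z|=1\}.$$
This description is standard [3,4]. The number $\gamma^{-1/2}$ is also the local condition number of the completion problem, whatever algorithm is used. For $p<q$ one has $\gamma=0$.

Earlier work treats particular designs. The angles between two uniformly random subspaces follow Wachter's law [5], and the extreme angles converge to its edges [6]. The same bulk law holds for random restrictions of tensor products and of incoherent frames [7]. The closest work to ours is that of Vu, Chunikhina and Raich [4]. They used this law to propose $\sin^2(\alpha-\varphi)$ as the asymptotic rate for randomly sampled rectangular matrices.

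Recovery guarantees are known for expander patterns [8], and order-optimal ones for random patterns [9]. These do not limit the rate on other patterns. An extremal role for Wachter's law has been conjectured in a different setting, where the frame is arbitrary and the erasures are random [10]. For packings embedded in space, a cutting argument produces soft modes near the rigidity threshold [11]. Our network need have neither randomness nor geometry.

Below, $c$ and $C$ denote positive constants depending only on $\varepsilon$.

**Theorem 1.** *Let $q\le p\le1-\varepsilon$. For every $W$ and every $s>0$, with probability at least $1-2e^{-cNs^2}$,*
$$\theta_1\le\alpha-\varphi+C\tau+s .$$
*If also $p+q\le1$, then with the same probability $\theta_d\ge\alpha+\varphi-C\tau-s$.*

Taking $s=\tau$ gives the bound in the abstract, since $pN\ge M$. In particular,
$$\gamma\le C\left[\frac{(p-q)^2}{p}+\frac{\log(2+pN)}N\right]. \tag{1}$$
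For $p=O(q)$, the second term is negligible as soon as $(p-q)/q\gg\sqrt{\log (2M)/M}$.

**Theorem 2.** *Let $q\le p\le1-\varepsilon$. Let $\Delta$ be the largest number of known entries in a row, with $\Delta=N$ for a general $W$. Suppose that $C\sqrt{\log N/N}\le t\le c\varphi$. With probability at least $1-2e^{-cNt^2}$, the number of angles $\theta_j\le\alpha-\varphi+4t$ is at least*
$$c\,(t/\alpha)^8\,\frac{pN}{\Delta}\,d . \tag{2}$$

When $p=O(q)$, $\Delta=O(pN)$ and $t$ is a small fixed multiple of $\varphi$, this is a positive fraction of all $d$ modes.

The two theorems also limit two natural remedies.

1) The matchmaker might add a few overlaps chosen after the fact, even with full knowledge of $R$. If their number is smaller than (2), some nonzero combination of the slow modes is orthogonal to all the directions added to $W$. The rate is then still at most $\sin^2(\alpha-\varphi+4t)$.

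2) The matchmaker might use a step size $\eta$ and a momentum $\beta$ [12], obtaining $\Omega_{n+1}$ by truncating $\Omega_n+\eta P(\Omega-\Omega_n)+\beta(\Omega_n-\Omega_{n-1})$. The two multipliers of mode $j$ satisfy $(1-\mu_1)(1-\mu_2)=\eta\sin^2\theta_j$. If all multipliers have modulus at most $\rho<1$, it follows that $\sin\theta_d/\sin\theta_1\le(1+\rho)/(1-\rho)$. When both bounds of Theorem 1 hold with $s=\tau$, every choice of constants $\eta,\beta$ therefore has
$$\rho\ge\sqrt{\frac{q(1-p)}{p(1-q)}}-\frac{C\tau}{\sqrt p}.$$

The proof adds hidden dimensions one at a time and follows a resolvent, as in the Marchenko–Pastur argument and the barrier method [13]. For an arbitrary network the resolvent satisfies no closed equation. We show that it satisfies a closed inequality, which has no bounded solution beyond Wachter's edge.

Let $u_1,\dots,u_N$ be the columns of a Haar orthogonal matrix $O$, and let $U_m$ be the span of the first $m$. We may take $U_M$ to be the column space of $R$. Let $T_m$ be the orthogonal complement of the space of symmetric matrices with range in $U_m^\perp$. Then
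$$T_1\subset\dots\subset T_M=T,\qquad \dim T_m=d_m=Nm-m(m-1)/2 .$$
The matrices $z_{ij}=(u_iu_j^T+u_ju_i^T)/\sqrt2$, $i<j$, are orthonormal. They lie in $T_m$ if $i\le m$, and in $T_m^\perp$ otherwise. We need two standard facts.

First, each angle is concentrated about its median:
$$\Pr\big(|\theta_j-\operatorname{med}\theta_j|\ge s\big)\le2e^{-cNs^2}. \tag{3}$$
Indeed, $\theta_j$ is a min–max of the function $\arcsin|PZ|$, which is 1-Lipschitz on the unit sphere. Replacing $O$ by $O'$ moves a unit matrix $OZ_0O^T$ a spherical distance at most $\pi|O-O'|$. Thus $\theta_j$ is a $\pi$-Lipschitz function of $O$. Restricting $O$ to $SO(N)$ does not change the law of $U_M$, so (3) is the concentration inequality for Lipschitz functions on $SO(N)$ [14].

Second, let $\mathcal L$ be a symmetric operator determined by $U_m$, and let $m<i<j$. Then
$$\mathbb E\big[\langle z_{ij},\mathcal Lz_{ij}\rangle\mid U_m\big]=\frac{\operatorname{tr}_{T_m^\perp}\mathcal L-\langle\iota,\mathcal L\iota\rangle}{D-d_m-1}, \tag{4}$$
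where $\iota$ is the identity on $U_m^\perp$, scaled to unit norm. This holds because $z_{ij}$ is traceless, its conditional law is orthogonally invariant, and traceless symmetric matrices form an irreducible representation. We also have
$$\big|\mathbb E|Pz_{ij}|^2-p\big|\le\frac1{D-1},\qquad \big(\mathbb E|Pz_{ij}|^4\big)^{1/2}\le9p . \tag{5}$$
The first bound is (4) with $m=0$. For the second, integrating over $u_j$ and then over $u_i$ gives $\mathbb E\langle z_{ij},Z\rangle^4\le36/(N(N-1))^2$ for every unit $Z$. Minkowski's inequality over an orthonormal basis of $W$ finishes the estimate.

We treat both ends of the spectrum together. Take $\sigma=1$ for the lower end. Take $\sigma=-1$ for the upper end, assuming in that case that $p+q\le1$. Fix $t>0$, put $r=t/\alpha$ and $\zeta=t/\varphi\ge r$, and assume
$$t\le c_0\varphi,\qquad Nt^2\ge C_0\log(1/r), \tag{6}$$
where $c_0$ is small and $C_0$ is large. Set
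$$\theta=\alpha-\sigma(\varphi-2t),\qquad\lambda=\sin^2\theta,\qquad\kappa=\sin^2t,\qquad B=\sigma(P-\lambda).$$
Then $0<\theta<\pi/2$ and $\theta\le2\alpha$. Hence $\lambda\le Cp$, while $\kappa\asymp r^2p$.

Let $A_m$ and $B_m$ be the compressions of $P$ and $B$ to $T_m$. Call an eigenvalue $x$ of $A_m$ *extreme* if $\sigma(x-\lambda)<\kappa$. Let $F_m$ be the spectral projection onto the extreme eigenvalues. By min–max, its rank is at most $k:=\operatorname{rank}F_M$. Since $|\sin^2(\theta+\sigma t)-\lambda|\ge\kappa$, extreme eigenvalues have angles below $\alpha-\varphi+3t$ when $\sigma=1$, and above $\alpha+\varphi-3t$ when $\sigma=-1$. Our goal is a lower bound on $k$.

On $T_m$ define
$$H_m=(\kappa-B_m)_+,\qquad G_m=(B_m+H_m)^{-1},\qquad\Psi_m=G_m(1-F_m),$$
and extend these operators by zero. Thus $G_m$ is a resolvent capped at $1/\kappa$. We have $G_m=\Psi_m+F_m/\kappa$ and $\Psi_mB\Psi_m=\Psi_m$. Every non-extreme eigenvalue satisfies
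$$\frac{p+x}{|x-\lambda|}\le1+\frac{p+\lambda}\kappa\le Cr^{-2}. \tag{7}$$
We will use (7) together with the identity $\|Pf(A_m)P\|=\max_x x|f(x)|$, where $x$ runs over the eigenvalues of $A_m$.

Consider the window $M-L\le m\le M$, where $L=\lfloor c\,t\varphi N\rfloor\asymp\zeta M$. Write $q_m=d_m/D=\sin^2\varphi_m$. Since $q-q_m\le2L/N$, a small constant in $L$ ensures that throughout the window
$$\varphi-t\le\varphi_m\le\varphi,\qquad m\ge M/2\ge2 .$$
Also $N-m\ge(1-q)N\ge\varepsilon N$.

For $m<M$ in the window, introduce two test vectors and an error term:
$$y_m=z_{m+1,N}-\Psi_mBz_{m+1,N},\qquad y_m'=\Psi_mz_{1,m+1},$$
$$e_m=\frac1p\,\mathbb E\langle y_m,H_{m+1}y_m\rangle+\frac{m^2}{N^2}\,\mathbb E\langle y'_m,H_{m+1}y'_m\rangle .$$
Both vectors lie in $T_{m+1}$ and are orthogonal to the range of $F_m$. The term $e_m$ measures their weight on the extreme modes of the next level.

**Lemma.** *Assume (6). There are a constant $c_1>0$ and an integer $\nu\le C\zeta^{-1}\log(1/r)$, with $\nu\le L/2$, such that at least one of the following holds:*

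*(a) $\mathbb Ek>c_1r^3d$;*

*(b) any $\nu$ consecutive integers in $[M-L,M-1]$ include an $m$ with $e_m>c_1r$.*

*Proof.* Given $U_m$, the first $m$ columns of $O$ are exchangeable, and so are the remaining columns. Hence
$$a_m=\mathbb E\langle z_{ij},G_mz_{ij}\rangle\qquad(i\le m<j)$$
does not depend on $i,j$. On $T_m$ we have $\kappa\preceq B_m+H_m\preceq Cp+A_m$. Cauchy–Schwarz and (5) therefore give
$$c/p\le a_m\le Cr^{-2}/p. \tag{8}$$
Put $\underline a_m=\min(a_{m-1},a_m)$. Suppose that (a) fails and that $e_{m-1},e_m\le c_1r$. We show in four steps that
$$a_{m+1}\ge(1+c\zeta)\,\underline a_m. \tag{9}$$

(i) We first bound $\operatorname{tr}G_m$ from below. Let $z=z_{1,m}$ and $y'=y'_{m-1}$. The variational formula for the inverse of a positive operator gives
$$\langle z,G_mz\rangle\ge2\langle z,y'\rangle-\langle y',(B+H_m)y'\rangle=\langle z,\Psi_{m-1}z\rangle-\langle y',H_my'\rangle .$$
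By exchangeability, $\mathbb E\langle z,F_{m-1}z\rangle\le\mathbb Ek/[(m-1)(N-m+1)]$. Consequently, for all $i<j\le m$,
$$\mathbb E\langle z_{ij},G_mz_{ij}\rangle\ge a_{m-1}-\frac{\mathbb Ek}{\kappa(m-1)(N-m+1)}-\frac{N^2e_{m-1}}{(m-1)^2}.$$
There are $d_m-m\ge(1-2/N)d_m$ pairs $i<j$ with $i\le m$. Summing over them,
$$\mathbb E\operatorname{tr}G_m\ge(1-2/N)\,d_m\,\underline a_m-C\,\mathbb Ek/\kappa-N^2e_{m-1}. \tag{10}$$

(ii) Now let $z=z_{m+1,N}$ and $S=B-P\Psi_mP$. Since $z\perp T_m$, we have $\langle z,y_m\rangle=1$ and $\langle y_m,By_m\rangle=\langle z,Sz\rangle$. Cauchy–Schwarz, applied first in $T_{m+1}$ and then to the expectation, gives
$$1\le a_{m+1}\big(\mathbb E\langle z,Sz\rangle+p\,e_m\big). \tag{11}$$

(iii) Let $x$ run over the eigenvalues of $A_m$. Because $P^2=P$,
$$\operatorname{tr}_{T_m^\perp}S=\sigma\Big[K-\sum x-\lambda(D-d_m)\Big]-\operatorname{tr}\big[\Psi_m(A_m-A_m^2)\big].$$
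Each non-extreme $x$ contributes to the last trace
$$\frac{x(1-x)}{\sigma(x-\lambda)}=\frac{\lambda(1-\lambda)}{\max\{\sigma(x-\lambda),\kappa\}}+\sigma(1-\lambda-x).$$
For an extreme $x$ the contribution is zero, while the expression on the right is at most $Cr^{-2}$. Summing over all $x$, the terms $\sum x$ cancel and we obtain
$$\operatorname{tr}_{T_m^\perp}S\le\sigma D\,[p-q_m-\lambda(1-2q_m)]-\lambda(1-\lambda)\operatorname{tr}G_m+Cr^{-2}k. \tag{12}$$
This is the step at which the structure of the network drops out.

(iv) The operator $S$ is determined by $U_m$, and $\|S\|\le Cr^{-2}$ by (7). Insert (4), (12) and (10) into (11), and use $\mathbb Ek/D\le c_1r^3p$. The result is
$$\frac{1-q_m-1/D}{a_{m+1}}+\Big(1-\frac2N\Big)\lambda(1-\lambda)q_m\,\underline a_m\le\sigma[p-q_m-\lambda(1-2q_m)]+Cc_1rp+\frac{C}{r^2D}. \tag{13}$$
Put $\omega=\sqrt{\lambda(1-\lambda)q_m(1-q_m)}$, so that $0<\omega\le2\alpha\varphi$. The addition formula for the sine gives
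$$\sigma[p-q_m-\lambda(1-2q_m)]=2\omega-\sigma\big[\sin^2(\theta+\sigma\varphi_m)-\sin^2\alpha\big]\le2\omega-c\,t\alpha .$$
The inequality holds because $\sigma(\theta+\sigma\varphi_m-\alpha)\in[t,2t]$ and $\alpha$ is bounded away from $\pi/2$.

We have $rp\asymp t\alpha$ and $1/(r^2D)\le C(Nt^2)^{-3/2}\,t\alpha$. For small $c_1$ and large $C_0$, the right side of (13) is therefore at most $2\omega(1-c\zeta)$. By the arithmetic–geometric mean inequality, the left side is at least
$$2\omega\,(1-C/N)\sqrt{\underline a_m/a_{m+1}}.$$
Since $N\zeta\ge c\sqrt{C_0}$ is large, (9) follows.

Along a run of indices with $e_m\le c_1r$, inequality (9) multiplies $\underline a_m$ by at least $1+c\zeta$ every two steps. By (8), such a run is shorter than some $\nu\le C\zeta^{-1}\log(1/r)$. Finally, $\zeta L\asymp Nt^2$, so (6) gives $\nu\le L/2$. ∎

*Proof of Theorem 1.* Take $t=C_2\tau$ with $C_2$ large. Then $1/r\le\sqrt{pN}$, and the second condition in (6) holds.

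Suppose first that $t>c_0\varphi$. Since $z_{12}\in T$, we have $\sin^2\theta_1\le|Pz_{12}|^2\le\sin^2\theta_d$. By (3), the root mean square of $\sin\theta_j$ is within $C/\sqrt N$ of its median. Hence (5) and $p\le1-\varepsilon$ give
$$\operatorname{med}\theta_1\le\alpha+C/\sqrt N,\qquad\operatorname{med}\theta_d\ge\alpha-C/\sqrt N .$$
In this case $\varphi\le C\tau$, so (3) proves the theorem.

Otherwise the Lemma applies. The operator $H_{m+1}$ vanishes when $k=0$, and it is always at most $Cp+A_{m+1}$ on $T_{m+1}$. By (7),
$$\langle y_m,H_{m+1}y_m\rangle\le Cr^{-4}\big(p+|Pz_{m+1,N}|^2\big)\mathbf 1_{k>0},\qquad\langle y'_m,H_{m+1}y'_m\rangle\le\frac{C}{pr^4}\mathbf 1_{k>0}.$$
Cauchy–Schwarz, (5) and $m/N\le p$ now give $e_m\le Cr^{-4}\Pr(k>0)^{1/2}$. Also $\mathbb Ek\le d\Pr(k>0)$. Either alternative of the Lemma thus yields
$$\Pr(k>0)\ge cr^{10}\ge c(pN)^{-5}.$$
For $\sigma=1$, the event $k>0$ implies $\theta_1\le\alpha-\varphi+3t$. Comparison with (3) gives $\operatorname{med}\theta_1\le\alpha-\varphi+C\tau$. For $\sigma=-1$ it gives $\operatorname{med}\theta_d\ge\alpha+\varphi-C\tau$. A second use of (3) completes the proof. ∎

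*Proof of Theorem 2.* Take $\sigma=1$. The hypotheses imply (6). Put $\Lambda=\Delta/(pN)$, so that $1/2\le\Lambda\le N$, and let $\Phi_m=\operatorname{tr}H_m$. Since
$$\Phi_m=\operatorname{tr}F_m(\kappa-B)\le\operatorname{tr}F_mH_{m+1},$$
we have
$$\Phi_{m+1}-\Phi_m\ge\operatorname{tr}(1-F_m)H_{m+1}\ge0. \tag{14}$$
Suppose that a linear map of squared norm at most $\Gamma$ sends an orthonormal family to vectors $w_j\in T_{m+1}$ orthogonal to the range of $F_m$. Then (14) implies
$$\sum_j\langle w_j,H_{m+1}w_j\rangle\le\Gamma\,(\Phi_{m+1}-\Phi_m). \tag{15}$$
We apply this twice.

The first application is to the map $1-\Psi_mB$ on the span of the $N-m-1$ matrices $z_{m+1,j}$, $j>m+1$. An element of this span is $z=(uv^T+vu^T)/\sqrt2$, with $u=u_{m+1}$ and $v\perp u$. For a network,
$$|Pz|^2\le2|z|^2\max_j\sum_{i\sim j}u(i)^2\le C\,\frac{\Delta+\log N}N\,|z|^2 .$$
The last inequality fails with probability at most $N^{-20}$, by the $\chi^2$ tail bound and a union bound. Moreover $\Delta\ge pN/2\ge c\log N$. Hence $|Pz|^2\le C\Lambda p|z|^2$. For a general $W$ this holds trivially, since $\Lambda p=1$. By (7) we may take $\Gamma=C\Lambda r^{-4}$. On the exceptional event we use the crude bound
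$$\langle y_m,H_{m+1}y_m\rangle/p\le C|y_m|^2\le C/(pr^4)\le CN^3 .$$

The second application is to the map $\Psi_m$ on the $m$ matrices $z_{i,m+1}$, $i\le m$, with $\Gamma=\kappa^{-2}\le C/(p^2r^4)$.

In each application the terms of (15) have equal expectations. Using $m/N\le p$, we obtain
$$e_m\le\frac{C\Lambda}{r^4pN}\,\mathbb E(\Phi_{m+1}-\Phi_m)+CN^{-17}.$$
So every $m$ with $e_m>c_1r$ has $\mathbb E(\Phi_{m+1}-\Phi_m)\ge cr^5pN/\Lambda$. Under alternative (b), the number of such $m$ is at least
$$\lfloor L/\nu\rfloor\ge c\,\zeta^2M/\log(1/r)\ge cr^3M .$$
All increments of $\Phi$ are nonnegative, and $\Phi_M\le Cpk$. It follows that $\mathbb Ek\ge2k_0$, where $k_0=cr^8d/\Lambda$. Alternative (a) gives the same bound directly.

As $k\le d$, we get $\Pr(k\ge k_0)\ge k_0/d\ge cN^{-5}$. Thus $\theta_{\lceil k_0\rceil}\le\alpha-\varphi+3t$ with at least this probability. By (3) and the lower bound on $t$, the median of this angle is at most $\alpha-\varphi+7t/2$. Applying (3) with $s=t/2$ proves the theorem. ∎

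The value $\alpha-\varphi$ cannot be lowered for general measurements, because a uniformly random $W$ attains it. This is classical for proportional dimensions [6], and a standard Gaussian comparison covers our whole range.

By invariance, take $W$ to be the first $K$ coordinates of $\mathbb R^D$, and take $T$ to be the range of a $D\times d$ Gaussian matrix $V$. For $0<\theta<\alpha-\varphi$ consider
$$f=\min_{|x|=1}\big(\cos\theta\,|PVx|-\sin\theta\,|(1-P)Vx|\big)=\min_{x,v}\max_u\,\langle w,Vx\rangle ,$$
where $w=(u\cos\theta,v\sin\theta)$ and $u,v$ are unit vectors. Compare this with the process $\langle g,w\rangle+\langle g',x\rangle$, where $g,g'$ are independent standard Gaussian vectors. Its mean squared increments exceed those of $\langle w,Vx\rangle$ by $2(1-\langle w,w'\rangle)(1-\langle x,x'\rangle)$. This excess is nonnegative and vanishes when $x=x'$. Under these conditions Gordon's inequality [15] says that the comparison process has the smaller expected min–max. Therefore
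$$\mathbb Ef\ge\sqrt D\,[\sin(\alpha-\theta)-\sin\varphi]-1 .$$
Since $f$ is 1-Lipschitz in $V$, it follows that $\theta_1\ge\alpha-\varphi-N^{-1/2}$ with probability at least $1-Ce^{-cN}$.

We close with an explicit family of networks. It shows that the quadratic law in (1) is attained, and that some additive correction is unavoidable. Choose $h=M+b-1$ hubs and join each of them to every customer, itself included. On the other customers place $\ell$ disjoint complete bipartite graphs, each with $b$ vertices per side. This network has $K-d\le(b-1)N+\ell b^2$, with equality when $b=1$.

**Theorem 3.** *There are absolute constants $c,C$ such that, if $1\le b\le M$ and $CM^4\le\ell\le N/(4b)$, this network satisfies $\gamma\ge c\,\ell b^3/(MN^2)$ with probability at least $0.9$.*

*Proof.* Let $R_0$ consist of the hub rows of $R$, and put $\Sigma=(R_0^TR_0)^{-1}$. We use the Gaussian estimate $\Pr(\|\Sigma\|^{1/2}\ge u\,e\sqrt h/b)\le u^{-b}$ for $u\ge1$ [16, Prop. A.3], which is elementary when $M=1$.

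Let $\Sigma'$ be defined in the same way after appending two Gaussian rows to $R_0$. Interlacing gives $\operatorname{tr}\Sigma\le2\|\Sigma\|+\operatorname{tr}\Sigma'$, and the inverse Wishart mean gives $\mathbb E\operatorname{tr}\Sigma'=M/b$. So with probability at least $0.97$,
$$\|\Sigma\|\le CM/b^2,\qquad\operatorname{tr}\Sigma\le CM/b .$$
Condition on such an $R_0$. For a set $I$ of $b$ non-hubs, Chevet's inequality [15] gives $\mathbb E\|R_I\Sigma^{1/2}\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{b\|\Sigma\|}$. Call a bipartite block $(I,J)$ *good* if both $\|R_I\Sigma^{1/2}\|^2$ and $\|R_J\Sigma^{1/2}\|^2$ are at most $CM/b$. For large $C$, a block is good with probability at least $35/36$.

For a symmetric $M\times M$ matrix $Y$, the variable $|R_IYR_J^T|^2$ has mean $b^2|Y|^2$ and $L^2$ norm at most $3b^2|Y|^2$. After multiplication by the indicator that the block is good, its mean is still at least $b^2|Y|^2/2$. These quadratic forms in $Y$ are independent across blocks. Each has at most $M^4$ matrix entries, of variance at most $9b^4$. Since $\ell\ge CM^4$, Chebyshev's inequality shows that with probability at least $0.97$,
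$$\sum_{\text{good}}|R_IYR_J^T|^2\ge\ell b^2|Y|^2/4\quad\text{for all }Y. \tag{16}$$
Also $\|R\|^2\le2N$ with probability at least $0.97$.

Now take $Z\in T$ with $|PZ|\le1$. Write $Z=RYR^T+RX^T+XR^T$, with $Y$ symmetric and $R^TX=0$. Projecting the hub rows of $Z$ onto $U_M^\perp$ gives $R_0X^T$. Hence
$$|X\Sigma^{-1/2}|=|R_0X^T|\le1,\qquad|X|^2\le CM/b^2 .$$
On each block,
$$R_IYR_J^T=Z_{IJ}-R_IX_J^T-X_IR_J^T .$$
The blocks are disjoint, so the left side of (16) is at most $CM/b$. Thus $|Y|^2\le CM/(\ell b^3)$. Using $\ell b\le N$, we conclude that
$$|Z|^2\le4N^2|Y|^2+4N|X|^2\le CMN^2/(\ell b^3).\qquad∎$$

Two choices of parameters are instructive.

1) Suppose that $N\ge CM^5$ and $N\le K-d\le MN$. Take $b=\max(1,\lfloor(K-d)/(2N)\rfloor)$ and $\ell=\lfloor N/(4b)\rfloor$, and add arbitrary edges to reach $K$, which cannot decrease $\gamma$. Theorem 3 gives $\gamma\ge c(p-q)^2/q$. By (1), this is optimal among all networks up to a constant factor once $K-d\ge N\sqrt{M\log(2M)}$.

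2) Suppose that $CM^4\le K-d\le N/4$. Take $b=1$ and $\ell=K-d$. Then $\gamma\ge c(p-q)/M$. The rate is now at least linear in $p-q$, and it exceeds $(p-q)^2/q$ by a factor of at least $cN/(K-d)$. The second term in (1) therefore cannot be deleted.

To summarize, for Gaussian tastes of high dimension the quadratic slowing down seen in [1] is a limit on every network fixed in advance, outside a narrow window around the threshold and at densities bounded away from one. Our bounds concern the iteration linearized at the true matrix and say nothing about its approach to that neighborhood. We have shown sharpness of the leading constant for general linear measurements, and sharpness of the order for networks when $N\ge CM^5$. Weighted edges, fully adaptive questioning, and the optimal rate for $K-d\ll N\sqrt{M\log(2M)}$ are not settled here.

---

[1] S. Maslov and Y.-C. Zhang, Phys. Rev. Lett. **87**, 248701 (2001).

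[2] A. Nilli, Discrete Math. **91**, 207 (1991); J.-P. Serre, J. Amer. Math. Soc. **10**, 75 (1997).

[3] A. S. Lewis and J. Malick, Math. Oper. Res. **33**, 216 (2008).

[4] T. Vu, E. Chunikhina and R. Raich, arXiv:2112.14733.

[5] K. W. Wachter, Ann. Statist. **8**, 937 (1980).

[6] B. Collins, Probab. Theory Related Fields **133**, 315 (2005); I. M. Johnstone, Ann. Statist. **36**, 2638 (2008).

[7] B. Farrell and R. R. Nadakuditi, Random Matrices Theory Appl. **4**, 1550001 (2015); D. Kunisky, arXiv:2301.09543.

[8] S. Bhojanapalli and P. Jain, *Universal matrix completion*, Proc. ICML (2014).

[9] E. Hariri, arXiv:2611.40571; H. Yan *et al.*, arXiv:2612.05894.

[10] M. Haikin, M. Gavish, D. G. Mixon and R. Zamir, *Asymptotic frame theory for analog coding*, Found. Trends Commun. Inf. Theory **18** (2021).

[11] M. Wyart, S. R. Nagel and T. A. Witten, Europhys. Lett. **72**, 486 (2005).

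[12] B. T. Polyak, USSR Comput. Math. Math. Phys. **4**(5), 1 (1964).

[13] V. A. Marchenko and L. A. Pastur, Mat. Sb. **72**, 507 (1967); J. Batson, D. A. Spielman and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).

[14] M. Gromov and V. D. Milman, Amer. J. Math. **105**, 843 (1983); E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Ch. 5.

[15] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[16] N. Halko, P.-G. Martinsson and J. A. Tropp, SIAM Rev. **53**, 217 (2011). The estimate used is due to Z. Chen and J. Dongarra.
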